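# Competitive adaptive search for causal graphs with latent confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some common causes are unobserved, observational data determines a maximal ancestral graph (MAG) only up to Markov equivalence. We study how to identify the true MAG by adaptive single-vertex interventions with vertex-dependent costs. Without latent confounders, competitive algorithms for this task are known, and under unit costs search is within a factor $O(\log n)$ of verification. We show that latent confounders make this gap linear. We then turn to the worst-case verification benchmark that Choo and Shiragur introduced for weighted DAGs. Our main result is a randomized, expected polynomial-time algorithm that identifies any MAG, under any costs, within a factor $O(\log^2 n)$ of that benchmark. It is therefore also an $O(\log^2 n)$-approximation to the best worst-case cost of any adaptive policy.

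## 1 Introduction

Causal studies rarely measure every relevant variable. When hidden common causes may be present, the causal relations among the measured variables are described by a maximal ancestral graph (MAG) [RS02]. Observational data reveals only the Markov equivalence class of this graph, which is summarized by a partial ancestral graph (PAG) [Zha08]. The remaining edge marks must be learned by experiment.

Without hidden variables, adaptive experimentation has a well-developed competitive theory [SMG+20, CSB22, CS23, CSU24]. With hidden variables, Wang, Qin and Zhou [WQZ22] gave a complete adaptive procedure, but it chooses its interventions heuristically. To our knowledge, it has been open whether any algorithm has a nontrivial competitive ratio in this setting.

**Problem setup.** We are given the PAG of an unknown MAG $M^*$ on $n$ vertices and a cost for each vertex. An intervention on $x$ reveals which neighbors of $x$ it causes. We wish to identify $M^*$ at small total cost.

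The usual benchmark is the *verification cost* $\overline\nu(M^*)$, the cost of confirming a correct guess. For DAGs, Choo and Shiragur [CS23] found that unequal costs put this benchmark out of reach. They replaced it by its maximum $\overline\nu^{\max}$ over the equivalence class. This allows an intervention to be charged to the verification of *any* member of the class, including one already known to be wrong.

Their paper assumes throughout that there are no latent confounders. We show that their idea also removes this assumption. The obstacle is that a PAG has edges with one known and one unknown mark. These edges do not split into independent chordal components, so clique separators do not resolve them.

**Contributions.**

1. With latent confounders, every algorithm has ratio $\Omega(n)$ against $\overline\nu(M^*)$, even under unit costs.
2. We give an algorithm with ratio $O(\log^2 n)$ against $\overline\nu^{\max}$, for all PAGs and all costs. This equals the ratio proved for DAGs in [CS23].
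3. The algorithm rests on two tools: a test for Markov equivalence that examines four added arrowheads at a time, and a rule for choosing a hypothesis whose verification resolves a constant fraction of the marks under study.

**Outline of paper.** Section 2 contains definitions and related work. Section 3 states the results, and Section 4 presents the algorithm and its lemmas. Appendix A states the published facts that we use, and Appendix B contains all proofs.

## 2 Preliminaries

### 2.1 Graph preliminaries

In a *mixed graph*, each adjacent pair is joined by one edge, either directed ($x\to y$) or bidirected ($x\leftrightarrow y$). Each end of an edge carries a *mark*, which is a tail or an arrowhead. We write $\mathrm{Ch}_M(x)$ for the children of $x$ in $M$. Every vertex counts as its own ancestor. A mixed graph is *ancestral* if, whenever an edge $xy$ has an arrowhead at $x$, the vertex $x$ is not an ancestor of $y$.

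An interior vertex of a path is a *collider* if both of its path edges have arrowheads at it. It is *unshielded* if its two path neighbors are non-adjacent. We need four kinds of paths.

- A *collider path* is one whose interior vertices are all colliders. Single edges are included.
- A collider path is *minimal* if no proper subsequence with the same endpoints is a collider path.
- A collider path is *inducing* if each interior vertex is an ancestor of an endpoint.
- A path $a,q_1,\dots,q_r,b,c$ with $r\ge1$ is *discriminating for $b$* if $a$ and $c$ are non-adjacent and each $q_i$ is both a collider on the path and a parent of $c$.

A *MAG* is an ancestral graph with no inducing path between non-adjacent vertices. Two vertices are *m-separated* by a set $S$ of other vertices if every path between them has a non-collider in $S$ or a collider with no descendant in $S$. Two MAGs are *Markov equivalent* if they have the same m-separations.

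Let $\mathcal M$ be the equivalence class of $M^*$, and call its elements *members*. The PAG $P$ displays every mark shared by all members and replaces every other mark by a circle. The *circle graph* $C$ consists of the edges with two circles.

Let $\mathcal D$ be the set of acyclic orientations of $C$ without unshielded colliders. For $D\in\mathcal D$, let $L_D$ be obtained from $P$ by orienting $C$ as $D$ and turning all remaining circles into tails. Each $L_D$ is a member (Fact 14).

### 2.2 Interventions and verifying sets

We use the model of [WQZ22], which assumes faithfulness, unlimited samples and no selection bias. Intervening on $x$ costs $w(x)\ge0$ and shows which neighbors of $x$ respond. That is, it reveals $\mathrm{Ch}_{M^*}(x)$. A search algorithm knows $P$ and $w$, and must always output $M^*$.

**Definition 1.** A vertex set $I$ is a *verifying set* for $M\in\mathcal M$ if no other member $M'$ has $\mathrm{Ch}_{M'}(x)=\mathrm{Ch}_M(x)$ for all $x\in I$. Let $\nu(M)$ and $\overline\nu(M)$ be the minimum size and the minimum cost of such a set. Following [CS23], put
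$$\nu^{\max}=\max_{M\in\mathcal M}\nu(M),\qquad \overline\nu^{\max}=\max_{M\in\mathcal M}\overline\nu(M).$$

In the *DAG problem* on $C$, some $D\in\mathcal D$ is hidden, and a query at $x$ reveals the directions of all edges at $x$. We write $\overline\nu_{\mathrm{DAG}}(D)$ for the corresponding verification cost.

**Theorem 2 ([CS23]; [CSB22] for unit costs).** A deterministic polynomial-time algorithm solves the DAG problem at cost $O(\log^2 n)\cdot\max_{D\in\mathcal D}\overline\nu_{\mathrm{DAG}}(D)$. Under unit costs, the factor can be taken to be $O(\log n)$.

### 2.3 Related work in causal graph discovery

For DAGs, [SMG+20] compared adaptive search with verification, and [CSB22] characterized verifying sets and obtained a logarithmic ratio. The benchmark of [CS23] was later applied to off-target interventions in [CSU24]. All of these works exclude latent confounders.

With latent variables, [KSB17] bounded the number of multi-vertex interventions in terms of graph parameters, and [AKMM20, AMM21] designed low-cost non-adaptive interventions for learning ancestral relations. These bounds do not compare an algorithm with the best adaptive policy for a given PAG. The closest work is [WQZ22], which proves complete orientation rules for our model and selects interventions by a maximum-entropy criterion.

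Several of our ingredients have precedents. Single mark changes between equivalent MAGs were studied in [ZS05]. The analysis of collider paths through discriminating subpaths follows [ZZL05, ARS09], and related arguments appear in [VP24]. In learning theory, $\nu^{\max}$ is the teaching dimension [GK95], and testing a majority hypothesis is the idea behind the halving algorithm of [Heg95]. The halving bound pays a factor $\log|\mathcal M|$, which can be quadratic in $n$. Finally, we compute a mixed strategy by no-regret learning [FS99], using the gradient method of [Zin03].

## 3 Results

Our first result shows that the logarithmic guarantee of [CSB22] fails once latent confounders are allowed.

**Theorem 3.** For every even $n\ge6$ there is a PAG on $n$ vertices with the following property. For every search algorithm, possibly randomized, some member $M^*$ has $\nu(M^*)\le3$ and forces at least $(n-2)/4$ interventions in expectation.

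Against the worst-case benchmark, a polylogarithmic ratio is always attainable.

**Theorem 4.** For every PAG, every cost function and every member $M^*$, Algorithm 1 outputs $M^*$, runs in expected polynomial time, and has expected cost
$$O(\log^2 n)\cdot\overline\nu^{\max}.$$
Under unit costs, the expected number of interventions is $O\big(\log n\cdot\log(2+\nu^{\max})\big)\cdot\nu^{\max}$.

As for DAGs, one logarithm is necessary.

**Proposition 5.** For every $n\ge2$ there is a PAG with $\nu^{\max}\le2$ on which every algorithm needs at least $\log_4 n$ expected interventions for some member.

An experimenter could also record the responses of non-neighbors. This can only lower the benchmark, but the guarantees are unaffected.

**Proposition 6.** Theorems 3 and 4 remain true if an intervention reveals all descendants of its target and verifying sets are defined accordingly.

**Comparison with the optimal policy.** When a correct algorithm stops, its interventions form a verifying set for the truth. Every policy therefore has worst-case cost at least $\overline\nu^{\max}$, even with randomness and unlimited computation. Theorem 4 thus approximates the optimal worst-case cost within $O(\log^2 n)$ on every instance.

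## 4 Techniques

We first explain how to construct members to which interventions can be charged. We then reduce the search to a sequence of constraint systems, and finally show how to solve each system.

### 4.1 Lower bounding the benchmark

All charging uses the following observation.

**Lemma 7.**

(a) If two members differ only in the mark at $x$ of a single edge, then $x$ lies in every verifying set of either member.

(b) For every $D\in\mathcal D$, we have $\overline\nu_{\mathrm{DAG}}(D)\le\overline\nu(L_D)$.

To apply part (a), we must know which marks can be changed together. Fix a member $L$, and let $F$ be the set of directed edges of $L$ whose tail is a circle in $P$. For $Z\subseteq F$, let $L+Z$ be the graph obtained by making the edges of $Z$ bidirected. Call $Z$ *obstructed* if $L+Z$ contains either

1. an unshielded collider that $L$ does not contain, or
2. a collider path between non-adjacent vertices $a,b$ whose interior vertices are all ancestors of $a$ or $b$ **in $L$**.

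Supersets of obstructed sets are obstructed. Obstruction can be tested in polynomial time by graph search.

**Lemma 8.** Let $Z\subseteq F$.

(a) If $L+Z\in\mathcal M$, then no subset of $Z$ is obstructed.

(b) If $L+Z$ is ancestral and no subset of $Z$ of size at most four is obstructed, then $L+Z\in\mathcal M$.

### 4.2 A competitive adaptive search algorithm

We begin by running the algorithm of Theorem 2 on $C$. An intervention on $x$ cannot distinguish $u\to x$ from $u\leftrightarrow x$, so we have to supply that algorithm with replies of our own.

When it queries $x$, we intervene on $x$. If the direction of an edge $xu$ of $C$ is forced by earlier replies, we report that direction. Otherwise we report $x\to u$ if $u\in\mathrm{Ch}_{M^*}(x)$, and $u\to x$ if not.

**Lemma 9.** These replies are always consistent with an element of $\mathcal D$. If $D$ is the output and $L=L_D$, then $M^*=L+Z^*$ for some $Z^*\subseteq F$.

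It remains to find $Z^*$. The requirement of being ancestral couples many marks at once, because directed paths can be long. We reduce it to pairwise implications by merging intervals of a topological order.

List the vertices in a topological order of $L$, and let $F_1=\{f\in F:L+\{f\}\in\mathcal M\}$. Cut the list at as few places as possible so that every edge of $F_1$ crosses a cut. Let $\tau$ be the number of cuts, and number the resulting *segments* $0,\dots,\tau$.

A *$j$-block* is the union of the segments with numbers in $[s2^j,(s+1)2^j)$, for some integer $s$. The *level* of an edge is the least $j$ for which it lies within a $j$-block. Write $Z^*_j$ and $Z^*_{<j}$ for the edges of $Z^*$ of level $j$ and of level less than $j$.

Suppose $j\ge1$ and $Z^*_{<j}$ is known. Directed paths move forward in the list, so all ancestor relations of $M^*$ inside each $(j-1)$-block are known. For distinct level-$j$ directed edges $e=(x,y)$ and $f=(x',y')$ of $L$ in the same $j$-block, write $e\Rightarrow f$ if, in $M^*$, the vertex $x$ is an ancestor of $x'$ and $y'$ is an ancestor of $y$. This is a strict partial order.

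Let $U$ be the set of level-$j$ edges of $F$. The *conflicts* are

- the sets $Q\subseteq U$ with $|Q|\le4$ for which $Z^*_{<j}\cup Q$ is obstructed, and
- the singletons $\{e\}\subseteq U$ with $e\Rightarrow f$ for some $f\notin U$.

A set $Z\subseteq U$ is *feasible* if it contains no conflict and is closed under $\Rightarrow$ within $U$. Its *boundary* is
$$\partial Z=\{e\in U: Z\,\triangle\,\{e\}\text{ is feasible}\}.$$
A *probe* at a feasible set $Z$ reveals $Z^*_j\cap\partial Z$. We implement it by intervening on $x$ for each $(x,y)\in\partial Z$, once per vertex.

**Lemma 10.** We have $\tau\le\nu(L)$ and $Z^*_0=\emptyset$. For each $j\ge1$, the set $Z^*_j$ is feasible, and every probe costs at most $\overline\nu^{\max}$.

> **Algorithm 1: Adaptive search with latent confounders**
>
> 1. Run the algorithm of Theorem 2 on $C$ with the replies above. Set $L=L_D$.
> 2. Compute the segments.
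> 3. For $j=1,\dots,\lceil\log_2(\tau+1)\rceil$, build the level-$j$ system and find $Z^*_j$ with Algorithm 2.
> 4. Return $L+Z^*$.

### 4.3 Choosing the probes

Now consider any finite set $U$ with a strict partial order $\Rightarrow$, a list of nonempty conflicts of size at most four, and a hidden feasible set. Put $N=|U|$ and
$$K=\Big\{p\in[0,1]^U:\ p_e\le p_f\text{ whenever }e\Rightarrow f,\quad \sum_{e\in Q}(1-p_e)\ge1\text{ for each conflict }Q\Big\}.$$
This polytope contains the indicator vector of every feasible set.

Think of $p\in K$ as a vector of beliefs, and form the hypothesis $Z_p=\{e:p_e>3/4\}$. The constraints of $K$ make $Z_p$ feasible. To each $e\in U$ we assign a set $W_p(e)\subseteq\partial Z_p$ of at most three *witnesses*.

- If $e\in Z_p$, choose $g(e)\in Z_p$ that equals or implies $e$ and is implied by no element of $Z_p$. Set $W_p(e)=\{g(e)\}$.
- If $e\notin Z_p$, choose $f\notin Z_p$ that equals or is implied by $e$ and implies nothing outside $Z_p$.
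  - If $Z_p\cup\{f\}$ is feasible, set $W_p(e)=\{f\}$.
  - Otherwise $Z_p\cup\{f\}$ contains a conflict $Q$, and $f\in Q$. Set $W_p(e)=\{g(h):h\in Q\setminus\{f\}\}$.

If the hidden set agrees with $Z_p$ on $W_p(e)$, then a probe at $Z_p$ determines $e$. We measure this progress by the function
$$\ell_p(z)=\frac1N\sum_{e\in U}\Big(1-\sum_{c\in W_p(e)}\big|z_c-\mathbf 1_{Z_p}(c)\big|\Big),$$
which is affine on $[0,1]^U$. We have no prior beliefs, so the algorithm generates a list of belief vectors that is good on average against every hidden set.

> **Algorithm 2: ResolveMarks**
>
> While $U\ne\emptyset$:
>
> 1. Set $T=576N$ and $p_1=0$. For $t\le T$, let $p_{t+1}$ be the Euclidean projection of $p_t-\frac1{72}\nabla\ell_{p_t}$ onto $K$.
> 2. Choose $t\in\{1,\dots,T\}$ uniformly and probe at $Z_{p_t}$.
> 3. Let $\mathrm{In}$ consist of the elements revealed to be present and everything they imply.
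> 4. Let $\mathrm{Out}$ consist of the elements revealed to be absent, each $f$ with $Q\setminus\mathrm{In}=\{f\}$ for some conflict $Q$, and everything that implies one of these.
> 5. Record and delete $\mathrm{In}\cup\mathrm{Out}$. Discard the conflicts that meet $\mathrm{Out}$, and replace each other conflict $Q$ by $Q\setminus\mathrm{In}$.

**Lemma 11.** Algorithm 2 finds the hidden set in expected polynomial time. It uses $O(\log(N+1))$ probes of the original system in expectation.

## 5 Conclusion and future directions

With latent confounders, adaptive search can cost a linear factor more than verifying the true graph. It never needs to cost more than a polylogarithmic factor above verifying the hardest equivalent graph. Our model uses an experiment only to learn which variables its target causes. Further tests on interventional distributions, finite samples and selection bias lie outside it. We leave three questions open.

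1. Is the optimal ratio against $\overline\nu^{\max}$ of order $\log n$? Our upper and lower bounds differ by one logarithm.
2. Can a deterministic algorithm achieve a polylogarithmic ratio?
3. Do the vertices forced by Lemma 7(a) always form a verifying set?

## References

- [AKMM20] R. Addanki, S. Kasiviswanathan, A. McGregor, C. Musco. Efficient intervention design for causal discovery with latents. ICML, 2020.
- [AMM21] R. Addanki, A. McGregor, C. Musco. Intervention efficient algorithms for approximate learning of causal graphs. ALT, 2021.
- [ARS09] R. A. Ali, T. Richardson, P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics* 37, 2009.
- [Chi95] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. UAI, 1995.
- [CS23] D. Choo, K. Shiragur. New metrics and search algorithms for weighted causal DAGs. ICML, 2023.
- [CSB22] D. Choo, K. Shiragur, A. Bhattacharyya. Verification and search algorithms for causal DAGs. NeurIPS, 2022.
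- [CSU24] D. Choo, K. Shiragur, C. Uhler. Causal discovery under off-target interventions. AISTATS, 2024.
- [FS99] Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29, 1999.
- [GK95] S. Goldman, M. Kearns. On the complexity of teaching. *JCSS* 50, 1995.
- [HB12] A. Hauser, P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13, 2012.
- [Heg95] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.
- [KSB17] M. Kocaoglu, K. Shanmugam, E. Bareinboim. Experimental design for learning causal graphs with latent variables. NeurIPS, 2017.
- [RS02] T. Richardson, P. Spirtes. Ancestral graph Markov models. *Annals of Statistics* 30, 2002.
- [SMG+20] C. Squires, S. Magliacane, K. Greenewald, D. Katz, M. Kocaoglu, K. Shanmugam. Active structure learning of causal DAGs via directed clique trees. NeurIPS, 2020.
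- [SR97] P. Spirtes, T. Richardson. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. AISTATS, 1997.
- [VP24] A. Venkateswaran, E. Perković. Towards complete causal explanation with expert knowledge. Preprint, 2024.
- [WQZ22] T.-Z. Wang, T. Qin, Z.-H. Zhou. Sound and complete causal identification with latent variables given local background knowledge. NeurIPS, 2022.
- [Zha08] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172, 2008.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
- [ZS05] J. Zhang, P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. UAI, 2005.
- [ZZL05] H. Zhao, Z. Zheng, B. Liu. On the Markov equivalence of maximal ancestral graphs. *Science in China, Series A* 48, 2005.

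## A Additional known results

**Fact 12 ([RS02]).** In a MAG, non-adjacent vertices $a,b$ are m-separated by the set of all other vertices that are ancestors of $a$ or $b$.

**Fact 13.**

(a) ([SR97]) Equivalent MAGs have the same adjacencies and unshielded colliders. If a path is discriminating for $b$ in both, then $b$ is a collider on it in both or in neither.

(b) ([ZZL05]) Two MAGs are equivalent if and only if they have the same minimal collider paths.

**Fact 14 ([Zha08]).** The circle graph $C$ is chordal, and its components are induced subgraphs of $P$. For every $D\in\mathcal D$, the graph $L_D$ is a member.

**Fact 15 ([HB12]).** After any consistent replies in the DAG problem, the edges whose direction is not forced can be computed in polynomial time. Their connected components, called *chain components*, are induced subgraphs. The consistent elements of $\mathcal D$ are exactly those obtained by keeping the forced directions and independently giving each chain component an acyclic orientation without unshielded colliders.

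**Fact 16 ([Chi95, CSB22]).** Call an edge $x\to y$ of $D\in\mathcal D$ *covered* if the parents of $y$ are exactly $x$ and the parents of $x$. Reversing a covered edge gives another element of $\mathcal D$. A vertex set verifies $D$ in the DAG problem if and only if it meets every covered edge.

## B Deferred proofs

### B.1 Lower bounds for search

**Proof of Theorem 3.** Let $n=2k+2$. Start with the DAG on $u,a_1,\dots,a_k,b_1,\dots,b_k$ that has edges $u\to a_j$ for all $j$ and $a_j\to b_l$ for all $j\ne l$. For $1\le i\le k$, obtain $M_i$ by adding a vertex $y$ with edges
$$u\to y,\qquad b_i\to y,\qquad a_i\leftrightarrow y,\qquad\text{and}\qquad a_j\to y,\quad b_j\leftrightarrow y\quad(j\ne i).$$

The vertex $y$ has no children, and its proper ancestors are exactly its parents. Hence $M_i$ is ancestral. An inducing path between non-adjacent vertices cannot use $y$, and the underlying DAG has no such path. So $M_i$ is a MAG.

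Consider two non-adjacent vertices and a conditioning set $S$. If $y\in S$, the two-edge path through $y$ connects them. If $y\notin S$, every path through $y$ is blocked, and separation is decided by the underlying DAG. Thus all the $M_i$ are equivalent.

We claim that $\{u,a_i,b_i\}$ verifies $M_i$. Take a member that agrees with $M_i$ at these vertices.

- Every vertex other than $y$ has a non-neighbor, and the two form an unshielded collider at $y$. So all marks at $y$ are arrowheads.
- For $j\ne l$, the triple $u,a_j,b_l$ is an unshielded non-collider and $u\to a_j$. So $a_j\to b_l$.
- Since $b_i\to y$, being ancestral forces $a_j\to y$ for $j\ne i$.
- Since $a_i\leftrightarrow y$, it also forces $b_j\leftrightarrow y$ for $j\ne i$.

This determines every mark, so $\nu(M_i)\le3$.

Now choose $i$ uniformly. Any vertex outside $\{a_i,b_i\}$ returns a fixed default answer. A deterministic algorithm therefore examines the pairs $\{a_j,b_j\}$ in a fixed order until it meets pair $i$, and it cannot stop earlier while two pairs are untouched. Its expected number of interventions is at least
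$$\frac1k\sum_{t=1}^k\min\{t,k-1\}\ge \frac k2.$$
Averaging over the coins of a randomized algorithm completes the proof. ∎

**Proof of Proposition 5.** Take the class of a directed path. It has at least $n$ members, one for each choice of source, and no member has a collider. An arrowhead at a vertex therefore forces its other edge to point away from it.

A member with a bidirected edge is verified by the two ends of that edge. Any other member is verified by its unique source. So $\nu^{\max}\le2$. Each intervention has at most four outcomes, so identifying a uniformly random member takes at least $\log_4 n$ interventions in expectation. ∎

### B.2 Lower bounding the benchmark

**Proof of Lemma 7.** In (a), the two members have the same children at every vertex other than $x$. For (b), suppose that $D,D'\in\mathcal D$ agree on all edges meeting $I$. Then the members $L_D$ and $L_{D'}$ have the same children at each vertex of $I$. Hence a set that verifies $L_D$ also verifies $D$. ∎

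**Proof of Lemma 8.** (a) It suffices to show that $Z$ is not obstructed. A new unshielded collider contradicts Fact 13(a). A path of the second kind connects $a$ and $b$ in $L+Z$ given the set that separates them in $L$ by Fact 12. This contradicts equivalence.

(b) Put $M=L+Z$. Every arrowhead of $L$ is in $M$, every directed edge of $M$ is in $L$, and $M$ has every tail displayed in $P$.

Let $v_0,\dots,v_{k+1}$ be a minimal collider path of $M$ with $k\ge1$. Call $j\in\{1,\dots,k\}$ *firm* if $v_j$ is a collider on this path in every member. Steps 1–3 show that all indices are firm. By minimality,

> $(\ast)$ every chord of the path is a directed edge of $M$ whose tail is at an interior vertex of the path,

since any other chord would give a shorter collider path.

*Step 1: a non-firm index has a discriminating subpath.* An unshielded collider of $M$ needs at most two edges of $Z$. By hypothesis it is then present in $L$, and hence in every member. So if $j$ is not firm, $v_{j-1}$ and $v_{j+1}$ are adjacent. Say that $j$ *leans left* if $v_{j-1}\to v_{j+1}$ in $M$, and *leans right* if $v_{j+1}\to v_{j-1}$. By $(\ast)$, exactly one of these holds.

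Suppose $j$ leans left. Let $i<j-1$ be the largest index for which $v_i\to v_{j+1}$ is not an edge of $M$. It exists because no chord has its tail at $v_0$.

If $v_i$ and $v_{j+1}$ were adjacent, $(\ast)$ would give $v_{i+1}\to v_{j+1}\to v_i$. This contradicts the arrowhead at $v_{i+1}$ on the edge $v_iv_{i+1}$. Hence $v_i,\dots,v_{j+1}$ is discriminating for $v_j$ in $M$. We say that $j$ *leans on* the indices $i+1,\dots,j-1$. Leaning right is symmetric.

*Step 2: a non-firm index leans on a non-firm index.* Suppose that $j$ leans left and that $i+1,\dots,j-1$ are all firm. We show by induction on $l=i+1,\dots,j-1$ that $v_l\to v_{j+1}$ in every member.

Consider the path $v_i,\dots,v_l,v_{j+1}$. For $l=i+1$ it is an unshielded triple. For larger $l$ it is discriminating for $v_l$ in every member, by firmness and the induction hypothesis. The edge $v_l\to v_{j+1}$ lies in $M$ and hence in $L$. By Fact 13(a), $v_l$ is a non-collider on this path in every member. As $l$ is firm, the edge $v_{l-1}v_l$ always has an arrowhead at $v_l$. So $v_l\to v_{j+1}$ in every member, completing the induction.

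It follows that $v_i,\dots,v_{j+1}$ is discriminating for $v_j$ in every member. Since $j$ is not firm, $v_j$ is a non-collider on it in some member, and therefore in all. Each member thus has $v_j\to v_{j+1}$ or $v_j\to v_{j-1}\to v_{j+1}$. Being ancestral, it has $v_j\to v_{j+1}$ in either case. This tail is displayed in $P$ and so occurs in $M$, where $v_j$ is a collider. This is a contradiction.

*Step 3: all indices are firm.* Suppose not. By Step 2, the smallest non-firm index leans right and the largest leans left. So there are non-firm indices $l<j$, with only firm indices between them, such that $l$ leans right and $j$ leans left. By Step 2, each leans on the other. Thus in $M$, and hence in $L$,
$$v_l,\dots,v_{j-1}\text{ are parents of }v_{j+1},\qquad v_{l+1},\dots,v_j\text{ are parents of }v_{l-1}.$$

A chord $v_{l-1}\to v_{j+1}$ would make $v_j$ an ancestor of $v_{j+1}$ in $M$. The reverse chord would make $v_l$ an ancestor of $v_{l-1}$. Both are impossible, so by $(\ast)$ the vertices $v_{l-1}$ and $v_{j+1}$ are non-adjacent.

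The vertices strictly between $v_l$ and $v_j$ are already colliders in $L$. To make $v_{l-1},\dots,v_{j+1}$ a collider path, we need add at most two arrowheads at $v_l$ and two at $v_j$. So $Z$ has an obstructed subset of size at most four, a contradiction.

*Step 4: $M$ is a member.* We have shown that every minimal collider path of $M$ is a collider path of $L$. Every collider path of $L$ is also one of $M$. Hence the two graphs have the same minimal collider paths.

An inducing path of $M$ between non-adjacent vertices would contain a minimal collider path as a subsequence. That subsequence would be inducing in $L$, because ancestors in $M$ are ancestors in $L$. So $M$ is a MAG, and Fact 13(b) gives $M\in\mathcal M$. ∎

### B.3 A competitive adaptive search algorithm

**Proof of Lemma 9.** Orient $C$ along any topological order of the directed edges of $M^*$. An unshielded collider in this orientation would be one in $M^*$, since the components of $C$ are induced. Its arrowheads would then be displayed in $P$, which is impossible on edges of $C$. So the orientation belongs to $\mathcal D$.

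We maintain the invariant that some $D\in\mathcal D$ agrees with all replies and contains every directed edge of $M^*$ that lies in $C$. The previous paragraph establishes it initially.

Suppose $x$ is queried, and let $H$ be its chain component. Choose a topological order of $M^*$ in which the vertices after $x$ are exactly its proper descendants. Reorient $H$ in $D$ along this order. By the first paragraph and Fact 15, the result is in $\mathcal D$ and agrees with the earlier replies. It still contains the directed edges of $M^*$ in $C$.

A neighbor of $x$ that is a descendant of $x$ is a child, because $M^*$ is ancestral. So the new orientation also agrees with the new reply, and the invariant holds.

At termination only one $D$ agrees with the replies, so it is the one in the invariant. Each edge $x\to y$ of $D$ therefore appears in $M^*$ as $x\to y$ or $x\leftrightarrow y$. The same holds for each edge of $P$ with a circle at $x$ and an arrowhead at $y$. All other edges are fully displayed in $P$. Hence $M^*=L_D+Z^*$ for some $Z^*\subseteq F$. ∎

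**Proof of Lemma 10.** The greedy algorithm for stabbing intervals finds the $\tau$ cuts, together with $\tau$ edges of $F_1$ no two of which span a common gap of the list. These edges have distinct tails. Lemma 7(a) gives $\tau\le\nu(L)$.

Suppose $Z^*_0\ne\emptyset$, and choose $f=(x,y)\in Z^*_0$ with endpoints closest in the list. Any other directed path from $x$ to $y$ in $L$ consists of shorter edges in the same segment. It would survive in $M^*$, contradicting $x\leftrightarrow y$. So $L+\{f\}$ is ancestral, and both parts of Lemma 8 together give $f\in F_1$. But $f$ crosses no cut, a contradiction.

Now let $j\ge1$. If $e=(x,y)\in Z^*_j$, $e\Rightarrow f$ and $f\notin Z^*$, then $M^*$ has a directed path from $x$ to $y$ through $f$. This is impossible. So $Z^*_j$ is closed and contains no conflict of the second kind. By Lemma 8(a), it contains none of the first kind. Thus $Z^*_j$ is feasible, and in particular all conflicts are nonempty.

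For feasible $Z$, put $M(Z)=L+(Z^*_{<j}\cup Z)$. We first check that $M(Z)$ is ancestral. It has no directed cycle, since $L$ has none. Suppose it has an edge $x\leftrightarrow y$ and a directed path from $x$ to $y$. There are three cases.

- The edge is bidirected in $L$. Then $L$ is not ancestral, a contradiction.
- The edge is in $Z^*_{<j}$. Then the path lies in a $(j-1)$-block, on which $M(Z)$ equals $M^*$. This is again a contradiction.
- The edge $e=(x,y)$ is in $Z$. Then the path consists of a path in the left half of a $j$-block, one crossing edge $f\notin Z$, and a path in the right half. On each half, $M(Z)$ equals $M^*$. Hence $e\Rightarrow f$, contradicting feasibility.

If $Z^*_{<j}\cup Z$ had an obstructed subset of size at most four, its part in $Z$ would be a conflict. So Lemma 8(b) gives $M(Z)\in\mathcal M$.

For $e=(x,y)\in\partial Z$, the members $M(Z)$ and $M(Z\,\triangle\,\{e\})$ differ only in one mark at $x$. By Lemma 7(a), every vertex used by the probe lies in every verifying set of $M(Z)$. The probe therefore costs at most $\overline\nu(M(Z))\le\overline\nu^{\max}$. ∎

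**Proof of Lemma 11.** The deductions in Steps 3 and 4 are valid because the hidden set is feasible. After Step 5, the remaining part of the hidden set is feasible in the reduced system.

If $Z'$ is feasible in the reduced system, then $Z'\cup\mathrm{In}$ is feasible in the previous one. Indeed, $\mathrm{In}$ is closed and no remaining element implies an element of $\mathrm{Out}$, so the union is closed. A conflict inside $Z'\cup\mathrm{In}$ would leave a conflict inside $Z'$. It follows that $\partial Z'\subseteq\partial(Z'\cup\mathrm{In})$. By induction, each probe of a reduced system is implemented by one probe of the original system.

Consider one iteration, and let $z\in K$ be the indicator vector of the hidden set. We use three properties of $\ell_p$ for $p\in K$.

*(i) A probe at $Z_p$ deletes at least $N\ell_p(z)$ elements.* The summand for $e$ equals $1$ if $z$ agrees with $Z_p$ on $W_p(e)$, and is at most $0$ otherwise. Suppose they agree. If $e\in Z_p$, then $g(e)$ is revealed present, so $e\in\mathrm{In}$. If $e\notin Z_p$, then either $f$ is revealed absent or $Q\setminus\{f\}\subseteq\mathrm{In}$. In both cases $f\in\mathrm{Out}$, and so $e\in\mathrm{Out}$.

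*(ii) $\ell_p(p)\ge1/4$.* In the three cases of the definition of $W_p(e)$, the summand is respectively $p_{g(e)}>3/4$, or $1-p_f\ge1/4$, or at least $1-3\cdot\frac14$.

*(iii) $\|\nabla\ell_p\|_2\le3$.* Each element has at most three witnesses, so even the $1$-norm is at most $3$.

Put $\eta=1/72$. Projection onto $K$ does not increase the distance to $z$. Since $\ell_{p_t}$ is affine, (iii) gives
$$\|p_{t+1}-z\|^2\le\|p_t-z\|^2-2\eta\big(\ell_{p_t}(p_t)-\ell_{p_t}(z)\big)+9\eta^2 .$$
Summing over $t$ and using (ii) and $\|p_1-z\|^2\le N$, we obtain
$$\frac1T\sum_{t=1}^T\ell_{p_t}(z)\ \ge\ \frac14-\frac{N}{2\eta T}-\frac{9\eta}{2}\ =\ \frac14-\frac1{16}-\frac1{16}\ =\ \frac18 .$$

By (i), each iteration deletes at least one eighth of the remaining elements in expectation, conditionally on the past. Starting from $N$ elements, the probability that any remain after $s$ iterations is at most $N(7/8)^s$. The expected number of iterations is therefore at most
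$$\sum_{s\ge0}\min\{1,N(7/8)^s\}=O(\log(N+1)).$$

Each projection is a convex quadratic program with $O(N^4)$ constraints and can be solved exactly in polynomial time. The projection map is piecewise affine with rational coefficients of polynomial length. Bit lengths thus grow by only a polynomial additive amount per step, and each iteration takes polynomial time. ∎

**Proof of Theorem 4.** Correctness follows from Lemmas 9, 10 and 11.

The algorithm of Theorem 2 is deterministic, so Step 1 is exactly its run on the final orientation $D$. By Lemma 7(b), this step costs $O(\log^2 n)\cdot\overline\nu^{\max}$, and $O(\log n)\cdot\nu^{\max}$ under unit costs.

Step 3 has $\lceil\log_2(\tau+1)\rceil$ levels, where $\tau\le\nu^{\max}\le n$. Each level has at most $n^2$ elements and so uses $O(\log n)$ probes in expectation. By Lemma 10, the expected cost of Step 3 is
$$O\big(\log n\cdot\log(2+\nu^{\max})\big)\cdot\overline\nu^{\max}.$$
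Adding the two steps gives both bounds.

The set $F_1$ is computable in polynomial time by Lemma 8. The conflicts are found by $O(n^8)$ obstruction tests per level. Together with Fact 15 and Lemma 11, this gives expected polynomial running time. ∎

### B.4 Interventions that reveal all descendants

**Proof of Proposition 6.** In the proof of Theorem 3, each vertex outside $\{a_i,b_i\}$ also has a fixed default set of descendants. That proof therefore applies unchanged. For Theorem 4, descendants determine children, so it suffices to re-establish Lemma 7.

Suppose two members differ only on the edge $xy$, with $x\to y$ in the first and an arrowhead at $x$ in the second. Every parent $c\ne y$ of $x$ is adjacent to $y$, since otherwise only the second member would have the unshielded collider $c,x,y$. As the first member is ancestral, $c\to y$. Thus any directed path that uses $x\to y$ and does not start at $x$ can be shortened to avoid that edge.

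If the second member has $x\leftrightarrow y$, only the descendants of $x$ can differ between the two. This proves Lemma 7(a).

If the second member has $y\to x$, the argument applies in both directions, and only the descendants of $x$ and $y$ can differ. By Facts 14 and 16, a verifying set of $L_D$ must then meet every covered edge of $D$, so it verifies $D$. This proves Lemma 7(b). ∎
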